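# WHERE RELU NEEDS AN EXTRA NEURON: AN EXACT CRITERION FOR COMPACT SETS IN DIMENSION AT LEAST FOUR

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

On which compact sets $K\subset\mathbb R^r$ can deep ReLU networks of width $r$ approximate every diffeomorphism of $\mathbb R^r$? Leaky-ReLU networks can do so on all of them. For ReLU, width $r$ was known to suffice on finite unions of flat pieces of dimension at most $(r-2)/2$, and to fail on sets with interior. We answer the question for every compact set when $r\ge4$. Width $r$ suffices if and only if $K$ has topological dimension at most $r-2$ and *drains*. Drainage means that, for each $\varepsilon>0$, there is a strongly convex function such that every point $\varepsilon$-far from $K$ reaches infinity along a path that avoids $K$ and never decreases the function. Hence, for $r\ge4$, an extra neuron is always needed in codimension at most one and never in codimension at least three. In codimension two it is unnecessary on manifolds and polyhedra, however wildly embedded, but necessary on a fractal that we construct. Both conditions remain necessary for $r=2,3$.

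## 1 INTRODUCTION

A network whose layers are no wider than its input has no room to keep a copy of the data while it computes. It has to deform the data in place. With a continuous monotone activation, every such deformation is a limit of diffeomorphisms, and Leaky-ReLU networks of width $r$ approximate all diffeomorphisms of $\mathbb R^r$ (Hwang, 2025). What these networks can express is therefore a question of topology. This underlies recent work on minimum width (Hwang, 2025; Chu & Weinkove, 2026) and on classification (Ren & Lim, 2026; Yang et al., 2026).

ReLU behaves differently, because each neuron flattens a half-space. Width $r+1$ always suffices to approximate diffeomorphisms (Hwang, 2025), and Anonymous (2027) showed that the need for the extra neuron depends on the set where the approximation is required. Call a compact set $K\subset\mathbb R^r$ *flexible* if ReLU networks of width $r$ approximate every smooth diffeomorphism of $\mathbb R^r$ uniformly on $K$. Equivalently, ReLU and Leaky-ReLU networks of width $r$ have the same uniform closure on $K$. That paper proves that no set with interior is flexible, and that compact subsets of finitely many affine subspaces of dimension $d$ are flexible when $r\ge2d+2$.

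We determine all flexible sets for $r\ge4$. A *potential* is a smooth function $\varphi:\mathbb R^r\to\mathbb R$ whose Hessian is at least $cI$ for some $c>0$. A point $x\notin K$ *escapes* if it starts an unbounded path in $\mathbb R^r\setminus K$ along which $\varphi$ is nondecreasing. Otherwise it is *trapped*. We say that $K$ *drains* if, for every $\varepsilon>0$, there is a potential for which all points at distance at least $\varepsilon$ from $K$ escape. We write $\dim$ for topological (covering) dimension.

**Theorem 1** (Exact criterion). *Let $r\ge4$ and let $K\subset\mathbb R^r$ be compact. Then*

$$\boxed{K\text{ is flexible}\iff \dim K\le r-2\ \text{ and }\ K\text{ drains}.}$$

If $K$ has more than $r$ points, width below $r$ is impossible, since the outputs would lie in a hyperplane. For such $K$, Theorem 1 therefore decides whether the least width is $r$ or $r+1$.

**Contributions.**

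1. For all $r\ge2$, we prove that a flexible set has dimension at most $r-2$ (Theorem 3) and drains (Theorem 4).
2. For all $r\ge2$, we construct a compact set of dimension $r-2$ that does not drain (Proposition 5). Dimension alone therefore does not decide flexibility.
3. For $r\ge4$, we prove that the two conditions suffice. The main tool transports a set between two families of convex surfaces. It needs only finitely many escape paths, dense on each surface, which may wind arbitrarily (Proposition 6).
4. We deduce the sharp thresholds in Table 1 (Corollary 12).

**Relation to prior results.** The closest results are Theorems 3 and 8 of Anonymous (2027), described above. Their construction needs a direction in which the set projects injectively, and their Proposition 11 shows that such directions can be absent already for $r=2d+1$. Our construction uses paths that miss the set instead.

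Hanin & Sellke (2017), Johnson (2019), and Beise et al. (2021) derived restrictions on narrow networks from the unboundedness of level sets and decision regions. Theorem 4 starts from the same observation. Park et al. (2021) obtained a lower bound for planar curves by tracing a network backwards from its output, and Theorem 3 uses this idea together with degree theory. Lemma 14 is an oblique variant of the sweeping process of Moreau (1977). Proposition 5 is in the spirit of the planar blocking sets of Roberts (1965).

Table 1: Flexibility of a compact set $K\subset\mathbb R^r$.

| Set | Range | Flexible | Source |
|---|---|---|---|
| nonempty interior | $r\ge1$ | no | Anonymous (2027) |
| in finitely many affine $d$-planes | $r\ge2d+2$ | yes | Anonymous (2027) |
| $\dim K\ge r-1$ | $r\ge2$ | no | this paper |
| $\dim K=r-2$ | $r\ge4$ | iff $K$ drains | this paper |
| $\dim K\le r-3$ | $r\ge4$ | yes | this paper |
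| homeomorphic to a $d$-manifold or $d$-polyhedron | $r\ge4$ | iff $r\ge d+2$ | this paper |
| Hausdorff measure $\mathcal H^{r-1}(K)=0$ | $r\ge2$ | yes | this paper |

## 2 PRELIMINARIES

Throughout, $r\ge2$, and $S$ is the unit sphere of $\mathbb R^r$ with its angular distance. A *network* is a fully connected ReLU network $\mathbb R^r\to\mathbb R^r$ of any depth whose hidden layers have at most $r$ neurons. A map on a compact set is *attainable* if it is a uniform limit of networks. If $F$ is attainable on $X$ and $G$ on $F(X)$, then $G\circ F$ is attainable on $X$: choose the network for $G$ first.

**Cuts.** A *cut* is a map
$$P(x)=x-\ell(x)_+\,v,\qquad \ell\text{ affine},\quad \nabla\ell\cdot v=1 .$$
It fixes $\{\ell\le0\}$ and projects the other half-space along $v$ onto $\{\ell=0\}$. On a compact set, cuts and affine maps are networks, because a large bias lets a neuron copy its input. Conversely, pad the layers of a network to width $r$ and perturb its matrices to be invertible. The result is a composition of cuts and one invertible affine map, which can be placed first or last.

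**Potentials.** A point outside $\operatorname{conv}K$ lies on a line that misses $K$, and it escapes along one of the two directions of that line. Escape therefore depends only on the values of $\varphi$ near $\operatorname{conv}K$. Fix a closed ball $B$ about the origin, of radius at least $2$, with $K\subset\operatorname{int}B$. By adding a steep smooth convex function that vanishes on $B$, we can always arrange
$$\{\varphi\le1+\max\nolimits_B\varphi\}\subset2B. \tag{1}$$

We also use the following elementary fact.

**(L)** Suppose that a convex body contains the ball of radius $b$ about $o$ and lies in the ball of radius $b'$ about $o$. Then its boundary point in direction $y\in S$ from $o$ is a $\Lambda$-Lipschitz function of $y$, where $\Lambda$ depends only on $b$ and $b'$.

**Dimension.** We use three classical results (Hurewicz & Wallman, 1941). The "if" part of the first is due to Frankl (1930); see also Alexandroff (1932).

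- **(D1)** A closed set $X\subset\mathbb R^r$ has $\dim X\le r-2$ if and only if $W\setminus X$ is nonempty and connected for every open ball $W$.
- **(D2)** A subset of a $d$-cube has dimension $d$ exactly when it has interior. A countable union of closed sets of dimension at most $d$ has dimension at most $d$.
- **(D3)** A compact set has dimension at most $d$ if it maps continuously into $d$-dimensional polyhedra with arbitrarily small displacement.

**Lemma 2** (Detours). *Let $X$ be compact with $\dim X\le r-2$, let $\bar c:[0,1]\to\mathbb R^r$ be smooth, and let $I$ be a neighborhood of $\bar c^{-1}(X)$. There are smooth curves that miss $X$, agree with $\bar c$ outside $I$, and are arbitrarily close to $\bar c$ in the uniform norm.*

*Proof.* Subdivide the curve finely and move the division points off $X$. By (D1), each piece that met $X$ can be replaced by a path that misses $X$ and stays in a small ball. Smooth the result. □

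## 3 WIDTH $r$ FAILS IN CODIMENSION ONE

A set of dimension at least $r-1$ contains a wall. We bend this wall into a bottle whose mouth lies deep inside its convex hull, and show that no cut can have acted near the mouth.

**Theorem 3** (Dimension obstruction). *If $r\ge2$ and the compact set $K\subset\mathbb R^r$ is flexible, then $\dim K\le r-2$.*

*Proof.* Suppose $\dim K\ge r-1$. Closed subsets of a flexible set are flexible, so if $K$ has interior we replace it by a small sphere. By (D1), there is an open ball $W$ such that $W\setminus K$ is the disjoint union of nonempty open sets $G_0$ and $G_1$. Choose an open ellipsoid $W'$, with closure in $W$, that meets $G_0$ and has a point of $G_1$ on its boundary. Put $G=G_0\cap W'$. Then $\partial G\subset K\cup E$, where $E$ is $\partial W'$ with a small open cap removed. The set $K\cap W'$ is infinite, since it separates $W'$.

Fix a simplex $\Sigma$ with vertices $b_0,\dots,b_r$, and an open ball $B_0$ with closure in $\operatorname{int}\Sigma$. Since $E$ is a smooth disc, a diffeomorphism can shrink it and then move finitely many other points at will. So there is a diffeomorphism $D$ such that:

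- $D(E)\subset B_0$ and $b_0,\dots,b_r\in D(G)$;
- some $r+2$ points of $K$ are sent into $\operatorname{int}\Sigma$, and their images violate an affine relation that the points satisfy.

Suppose that $N=P_n\circ\dots\circ P_1\circ A$ is very close to $D$ on $K$, where $A$ is affine and $P_l(x)=x-\ell_l(x)_+v_l$. By Tietze's theorem, $N|_{K\cap\partial G}$ extends to a map $g_n$ on $\partial G$ that is close to $D$. Then $g_n(E\cap\partial G)\subset B_0$, and $\deg(g_n,G,b_i)=\pm1$ for all $i$. Define $g_l$ to be $P_l\circ\dots\circ P_1\circ A$ on $K\cap\partial G$ and $g_n$ on the rest of $\partial G$.

We show by downward induction that $g_l$ is continuous, equals $g_n$ on $E\cap\partial G$, misses each $b_i$, and has nonzero degree there. Assume this for some $l\ge1$. The image of $g_l$ lies in $\{\ell_l\le0\}\cup B_0$. Let $b_i$ maximize $\ell_l$ over $\Sigma$. If $\ell_l(b_i)\ge0$, the ray from $b_i$ in direction $v_l$ misses this image, which forces degree zero. Hence
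$$\Sigma\subset\{\ell_l<0\}. \tag{2}$$
It follows that $g_{l-1}=g_l$ wherever $g_l\in\Sigma$, in particular on $E\cap\partial G$. Thus $g_{l-1}$ is continuous. The straight homotopy from $g_l$ to $g_{l-1}$ moves points only within $\{\ell_l\ge0\}$, so it misses the $b_i$ and preserves the degrees.

Since (2) holds for every $l$, we have $N=A$ on $N^{-1}(\Sigma)$. This contradicts the choice of the $r+2$ points. □

## 4 FLEXIBLE SETS DRAIN

A set of dimension $r-2$ has holes everywhere, but a network can use a hole only if a monotone path passes through it.

**Theorem 4** (Drainage obstruction). *If $r\ge2$ and the compact set $K\subset\mathbb R^r$ is flexible, then $K$ drains.*

*Proof idea.* Outside the convex region where a network is affine, every point starts an unbounded path on which the network is constant. On $B$, a single convex function increases along all these paths. The network therefore sends trapped points close to the image of $K$. A trapped point far from $K$ yields a piece of a level surface, with boundary in $K$, that is pushed close to $K$ in this way. This is impossible when $\dim K\le r-2$. Appendix B gives the proof.

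**Proposition 5** (A sealed set of codimension two). *For every $r\ge2$ there is a compact set $K\subset\mathbb R^r$ of dimension $r-2$ that does not drain, and so is not flexible.*

*Proof.* A *siphon* is a thin polyhedral tube around a simple polygonal arc that passes through the $r+1$ vertices of a simplex and ends at its barycenter. Mark one cross-section near each vertex. Take the tube so thin that its end face lies in the interior of the convex hull of any points chosen one from each marked cross-section. By strict convexity, no potential is nondecreasing along a path that meets all marked cross-sections and then the end face.

Let $W_0=[-1,1]^r$ and $K_0=\partial W_0$. Given $W_{j-1}$ and $K_{j-1}$, triangulate $K_{j-1}$ with mesh below $\varepsilon_j$, placing the boundaries of all marked cross-sections in the $(r-2)$-skeleton. To the interior of each top simplex attach a siphon of diameter below $\varepsilon_j$, on the outside of $W_{j-1}$ and disjoint from the other new siphons. This gives $W_j$. Let $K_j$ be $\partial W_j$ with the interiors of all end faces, old and new, removed.

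A path from the origin that misses $K_j$ can leave $W_j$ only through an end face. It must first cross the marked cross-sections of that siphon, since each separates the end face from the origin in $W_j$. So the origin is trapped by $K_j$ for every potential.

Retract the wall of each new tube to its base, and each punctured simplex to its boundary. This maps $K_j$ into an $(r-2)$-dimensional polyhedron, and the map extends to a closed neighborhood of $K_j$ with displacement below $3\varepsilon_j$. Let the $\varepsilon_j$ decrease so fast that the $K_j$ converge to a compact set $K\not\ni0$ lying in all these neighborhoods. By (D3), $\dim K\le r-2$. A compact path that misses $K$ also misses $K_j$ for large $j$, so the origin remains trapped for every potential. Finally, $\dim K=r-2$, because sets of smaller dimension drain (see the proof of Corollary 12). □

## 5 CARRYING A SET BETWEEN CONVEX SURFACES

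A cut acts on a whole half-space, so it can reach the inside of a set only through the outer parts. We gather those parts into a thin layer along a strictly convex surface, where a shallow cut has a local effect.

An *ovaloid* is a smooth closed convex hypersurface with positive principal curvatures. A *chart* is a smooth embedding $\Gamma:S\times[0,1]\to\mathbb R^r$ whose *levels* $\Gamma(S\times\{h\})$ are ovaloids, with $h=0$ innermost. Its image is the *shell*, the body bounded by the innermost level is the *core*, and $h$ is the *height*.

A *vent* is a smooth curve $\{(\gamma(h),h):h_0\le h\le1\}$ with $h_0<1$. A *forest* is a finite family of disjoint vents. It is *$\mu$-dense* if its points at each height form a $\mu$-dense subset of $S$.

**Proposition 6** (Carrying). *Let $\Gamma,\Gamma'$ be charts that agree near $S\times\{0\}$. Let $X\subset S\times[0,1]$ be a compact set that misses a $\mu$-dense forest, where $\mu\le\frac12$. There is a continuous map $Q:X\to S\times[0,1]$ such that:*

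1. *$Q$ preserves heights, fixes points of height $0$, and moves each point by an angle of at most $6\mu$;*
2. *$Q(X)$ misses every vent of the forest that starts at height $0$;*
3. *the map equal to $\Gamma'Q\Gamma^{-1}$ on $\Gamma(X)$ and to the identity on the core is attainable.*

*Proof idea.* We make a convex dent along a vent and push the data sideways out of it. Where no data are left, the chart can be changed for free. The dents cover the sphere, so using them in turn changes the chart everywhere in a thin layer. The number of pushes is very large, but errors do not accumulate, because every push preserves the simplices of a triangulation whose vertices are the vents. Appendix A gives the proof.

A chart is a *ray chart* about $o$ if each $\Gamma(y,h)$ lies on the ray from $o$ in direction $y$. We then identify the shell with $S\times[0,1]$ and extend maps by the identity on the core. By (L), a map $Q$ as above moves points by at most $6\Lambda\mu$. A *radial map* about $o$ is a smooth diffeomorphism, compactly supported in $\mathbb R^r\setminus\{o\}$, that preserves every ray from $o$.

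In the next two lemmas, $\Gamma$ is a ray chart about $o$, $X$ is a compact subset of the union of its shell and core, and $R$ is a radial map about $o$ supported in the open shell.

**Lemma 7** (Two forests). *Let $L$ be a height-preserving diffeomorphism of the shell that is the identity near height $0$. Suppose that $X$ misses a $\mu_1$-dense forest. There is a map $Q_1$ with properties 1 and 2 for this forest such that the following holds. If $RLQ_1(X)$ misses a $\mu_2$-dense forest, then $Q_2RLQ_1$ is attainable on $X$ for some $Q_2$ with properties 1 and 2 for the second forest. Here $\mu_1,\mu_2\le\frac12$.*

*Proof.* Write $R(y,h)=(y,g(y,h))$, where $g(y,h)=h$ for $h\le h_1$ and $h_1>0$. Let $\theta:[0,1]\to[0,1]$ be smooth with $\theta'>0$, equal to the identity near $0$, and affine with very small slope on $[h_1,1]$. Put $\Theta(y,h)=(y,\theta(h))$. Each level of $\Gamma\Theta RL$ is $C^2$-close to a level of $\Gamma$, so $\Gamma\Theta RL$ is a chart. Apply Proposition 6 to $X$, from $\Gamma$ to $\Gamma\Theta RL$. Then apply it to $RLQ_1(X)$, from $\Gamma\Theta$ to $\Gamma$. □

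For $\mu\le\frac14$, a *$\mu$-comb* is a forest of vents $\gamma_a:[0,1]\to S$, indexed by a maximal $\mu$-separated subset of $S$, such that $\gamma_a$ stays within $\mu/4$ of $a$. It is $2\mu$-dense.

**Lemma 8** (Combs give radial maps). *If $X$ misses a $\mu$-comb, then some attainable map on $X$ is within $13\Lambda\mu(1+\operatorname{Lip}R)$ of $R$.*

*Proof.* A small change makes each $\gamma_a$ constant near $0$. Choose $L$, supported in the caps of radius $\mu/3$ about the points $a$, that takes $(\gamma_a(h),h)$ to $(\gamma_a(0),h)$. Apply Lemma 7 with the comb as the first forest. The straightened comb serves as the second forest, because $R$ preserves it. The maps $LQ_1$ and $Q_2$ move points by at most $13\Lambda\mu$. □

## 6 THE EXACT CRITERION FOR $r\ge4$

Lemma 2 provides curves that miss $K$ and stay close to given rays. They need not form a comb, because their heights may oscillate. When $r\ge4$, a small radial map removes the oscillation.

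### 6.1 Making curves monotone

**Lemma 9** (Radial correction). *Let $r\ge4$, and let $U$ be a bounded open set with $o\notin\overline U$. Let $c_a^*$ be finitely many smooth compact curves that miss $o$, and put*
$$c_a=o+e^{k_a}(c_a^*-o)$$
*for smooth functions $k_a$. Suppose that the segment $[c_a(t),c_a^*(t)]$ lies in $U$ for all $t\in\operatorname{supp}k_a$. After an arbitrarily $C^1$-small perturbation of the $c_a^*$, with the $k_a$ unchanged, there is a radial map $R_0$ supported in $U$ with $R_0\circ c_a=c_a^*$. It changes $\log|x-o|$ by at most $2\max_a\|k_a\|_\infty$.*

*Proof.* Since $\dim S\ge3$, a generic perturbation makes the radial projections of the curves to $S$ disjoint embeddings. Choose a smooth function $\kappa$ on $S$, with $|\kappa|\le2\max_a\|k_a\|_\infty$, that equals $k_a(t)$ at the projection of $c_a^*(t)$. Choose a cutoff $0\le\zeta\le1$, supported in $U$, that equals $1$ on the segments. Let $R_0$ be the time-one flow of
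$$-\kappa\Big(\frac{x-o}{|x-o|}\Big)\,\zeta(x)\,(x-o).\qquad\square$$

No other step needs more than $r\ge3$.

### 6.2 From drainage to radial maps

Call an embedding $u:K\to\mathbb R^r$ *pliable* if there are a hyperplane $H$, a point $o_*\in H$, and an open set $U\supset u(K)$ with the following property. For every compact $Z\subset U\setminus H$, there are points $o$ arbitrarily close to $o_*$ such that $R\circ u$ is attainable for all radial maps $R$ about $o$ supported in $Z$. A pliable embedding is attainable, and it stays pliable when an invertible affine map is applied to it.

**Lemma 10.** *If $r\ge4$, $\dim K\le r-2$, and $K$ drains, then the inclusion of $K$ is pliable.*

*Proof.* Let $\varphi_j$ be a potential satisfying (1) for which all points at distance at least $1/j$ from $K$ escape. Let $C_{j,m}$ be its sublevel set of inradius $1/m$, and let $o_{j,m}$ be the center of a largest inscribed ball. By Blaschke's selection theorem and a diagonal argument, we may assume that $C_{j,m}\to C_m$ and $o_{j,m}\to o_m$ for every $m$. The convex bodies $C_m$ decrease to a set with empty interior, which lies in a hyperplane $H$. Let $o_*\in H$ be a limit point of the $o_m$, and take $U=\operatorname{int}B$.

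It suffices to fix $m$ and a radial map $R$ about $o=o_m$, supported in $U\setminus C_m$, and to show that $R|_K$ is attainable. For large $j$, the level sets of $\varphi_j$ from $\partial C_{j,m}$ to $\{\varphi_j=1+\max_B\varphi_j\}$ form a ray chart about $o$. Its open shell contains the support of $R$, and its constant $\Lambda$ does not depend on $j$.

*Step 1: for each $\mu_1>0$ and all large $j$, the set $K$ misses a $\mu_1$-dense forest.* Cover $S$ by finitely many open caps of radius $\mu_1/2$. In the cone over each cap, Lemma 2 gives a curve that misses $K$ and runs from near $o$ to the outside of $2B$. These curves are independent of $j$, so for large $j$ all their points escape. Thus every level has an escaping point over every cap.

The escape path of such a point becomes a vent missing $K$ after we add a small increasing term to its height and smooth it. If it starts above height $0$, extend it slightly downward. It then lies over the cap for an open set of heights. By compactness, finitely many of these vents are $\mu_1$-dense at every height. General position makes them disjoint.

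*Step 2: producing a comb.* Fix a small $\mu$ and a maximal $\mu$-separated subset of $S$. The radial projection of $K\cap\partial C_m$ has dimension at most $r-2$, so it is nowhere dense. Within $\mu/8$ of each point $a$ of the subset, choose a ray that misses $K\cap\partial C_m$. Let $\bar c_a$ be its segment from just inside $C_m$ to the outside of $2B$. This segment meets $K$ only in $U\setminus C_m$.

Lemma 2 gives curves $c_a$ within $\nu$ of $\bar c_a$ that differ from $\bar c_a$ only in a fixed compact part of $U\setminus C_m$. They have some distance $2\eta>0$ from $K$. Where $c_a(t)\ne\bar c_a(t)$, let $c_a^*(t)$ be the point of the ray through $c_a(t)$ that lies on the same level of $\varphi_j$ as $\bar c_a(t)$. Elsewhere put $c_a^*=\bar c_a$. By (L), $c_a=o+e^{k_a}(c_a^*-o)$ with $k_a=O(\nu)$, uniformly in $j$. The height along $c_a^*$ equals the height along $\bar c_a$. For small $\nu$, the parts of the $c_a^*$ in the shell therefore form a $\mu$-comb, and this survives $C^1$-small perturbations.

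Choose $\nu$ first, which fixes $\eta$. Then choose $\mu_1\le\frac12$ with $6\Lambda\mu_1<\eta$, and finally choose $j$. Lemma 9 gives a radial map $R_0$, supported in the open shell, that moves points by less than $\mu$. We take its perturbation so small that the $c_a$ remain $\eta$-far from $K$.

Apply Lemma 7 to $R_0$, with $L$ the identity and the forest of Step 1. The set $Q_1(K)$ misses the $c_a$, so $R_0Q_1(K)$ misses the comb. Taking the comb as the second forest, we obtain an attainable map $Q_2R_0Q_1$. It is within $O(\mu)$ of the identity, and its image misses the comb. Lemma 8, applied to this image, gives an attainable map on $K$ within $O(\mu)$ of $R$. Let $\mu\to0$. □

### 6.3 Changing the center

**Lemma 11.** *Let $r\ge4$ and $\dim K\le r-2$. Let $u$ be pliable with hyperplane $H$, and let $o'\notin H\cup u(K)$. Then $R\circ u$ is pliable for every radial map $R$ about $o'$.*

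*Proof.* Radial maps about $o'$ form a group. So it suffices to show that every such $R\circ u$ is attainable; pliability then holds with center $o'$ and any hyperplane through it. Put $X=u(K)$. Take a ray chart of round spheres about $o'$ whose open shell contains $X$ and the support of $R$. Let
$$Y=H\cup\{x:(x-o_*)\cdot(x-o')=0\}.$$
The second set is a sphere through $o'$. Radial projection from $o'$ is injective on this sphere minus $o'$, and also on $H$. By (D2), the projection of $X\cap Y$ is nowhere dense.

Given $\mu$, choose segments $\bar c_a$ of rays from $o'$ that cross the shell and miss both $X\cap Y$ and $o_*$. Take their directions within $\mu/8$ of the points of a maximal $\mu$-separated set. Let $Z\subset U\setminus Y$ be a compact neighborhood of their intersection with $X$. Choose $o$ as in the definition of pliability, so close to $o_*$ that it misses the segments and $(x-o)\cdot(x-o')\ne0$ on $Z$. In $Z$, the rays from $o$ are then transverse to the spheres about $o'$.

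Take detours $c_a$ that miss $X$, are very close to $\bar c_a$, and differ from it only in a fixed compact subset of $\operatorname{int}Z$. By transversality, the ray from $o$ through $c_a(t)$ has a nearby point $c_a^*(t)$ with $|c_a^*(t)-o'|=|\bar c_a(t)-o'|$. This point depends smoothly on $t$, and equals $\bar c_a(t)$ where $c_a(t)$ does. The $c_a^*$ form a $\mu$-comb about $o'$.

Lemma 9 gives a radial map $R_0$ about $o$, supported in $Z$ and within $\mu$ of the identity, such that $R_0(X)$ misses a $\mu$-comb. By pliability, $R_0\circ u$ is attainable. Apply Lemma 8 to $R_0(X)$ and let $\mu\to0$. □

### 6.4 From radial maps to all diffeomorphisms

*Proof of Theorem 1.* Necessity follows from Theorems 3 and 4. For sufficiency we use Theorem 4 of Teshima et al. (2020). It states that, on a compact set, a $C^2$ diffeomorphism is a finite composition of invertible affine maps and compactly supported $C^2$ diffeomorphisms that change only the last coordinate. After mollifying, we may assume that the latter are smooth.

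Let $T$ be such a factor. For large $\lambda$ and $|o'+\lambda e_r|\le1/\lambda$, put
$$\Pi(x',x_r)=o'+(\lambda+x_r)\frac{(x',\lambda)}{|(x',\lambda)|}.$$
This embedding of $\{x_r>-\lambda\}$ takes vertical half-lines to rays from $o'$. It tends to the identity locally uniformly as $\lambda\to\infty$. Hence $\Pi T\Pi^{-1}$, extended by the identity, is a radial map about $o'$ that is uniformly close to $T$. The point $o'$ can be taken off any given hyperplane and outside any given compact set.

Start from the inclusion of $K$, which is pliable by Lemma 10, and apply the affine factors and these radial approximations in order. By Lemma 11, each partial composition is pliable. The full composition is therefore attainable, and it is arbitrarily close to the given diffeomorphism on $K$. □

**Corollary 12** (Sharp thresholds). *A compact set $K\subset\mathbb R^r$ is flexible in each of the following cases:*

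*(a) $r\ge4$ and $\dim K\le r-3$;*

*(b) $r\ge4$ and $K$ lies in a countable union of homeomorphic images of $[0,1]^{r-2}$;*

*(c) $r\ge2$ and $\mathcal H^{r-1}(K)=0$.*

*Proof.* For (a) and (b), take $\varphi(x)=|x-o|^2$ with $o\notin\operatorname{conv}K$. All but countably many spheres about $o$ meet $K$ in dimension at most $r-3$. In (b) this follows from (D2), since only countably many disjoint subsets of a cube have interior. By (D1) in dimension $r-1$, such a sphere minus $K$ is path-connected. Any point outside $K$ can move slightly outward to such a sphere, and then along it to a ray from $o$ that misses $K$. So $K$ drains, and Theorem 1 applies.

In (c), let $X$ be the image of $K$ under any diffeomorphism. Its radial projection from any $o'\notin X$ has measure zero in $S$. Thus $X$ misses straight $\mu$-combs for every small $\mu$, and Lemma 8 shows that all radial maps about $o'$ are attainable on $X$. The factorization above completes the proof. □

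Proposition 5 shows that $r-3$ cannot be raised in (a). Theorem 3 shows that the dimension cannot be raised in (b), and that zero measure cannot be replaced by finite measure in (c).

**Remark 13** (The flat cube). Anonymous (2027) conjectured that the minimum ReLU width for maps $[0,1]^d\to\mathbb R^k$ equals the geometric width $w(d,k)$ of Hwang (2025). They noted that this would follow if the flat $d$-cube were flexible in $\mathbb R^r$ for all $r\ge d+1$. By Theorem 3 and Corollary 12(c), it is flexible exactly when $r\ge d+2$. Their reduction therefore applies when $w(d,k)\ge d+2$, and not when $w(d,k)=d+1$.

## 7 LIMITATIONS AND CONCLUSION

Our constructions give no useful bound on depth or on the size of the weights. For $r=2,3$, we prove that dimension at most $r-2$ and drainage are necessary, but not that they suffice. Lemma 9 is unavailable there, because projections of curves cannot in general be made injective. The criterion also concerns all diffeomorphisms at once. It does not describe which individual maps are attainable on a set that is not flexible.

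For $r\ge4$, we have identified the compact sets on which ReLU matches Leaky-ReLU at width $r$. Dimension decides the question outside codimension two. In codimension two, the deciding property is drainage, a condition on the convex geometry of the complement.

## A PROOF OF PROPOSITION 6: CARRYING

### A.1 Sweeping along a vector field

**Lemma 14** (Sweeping). *Let $\psi$ be smooth and without critical points near a compact shell $\{c\le\psi\le b\}$. Suppose that its level sets are ovaloids and that $\psi$ increases outward. Let $V$ be a smooth vector field with $V\psi<0$ on the shell. Let $\Pi$ fix the inner body and move each point of the shell along $V$ to $\{\psi=c\}$. Then $\Pi$ is attainable.*

*Proof.* Normalize $V\psi=-1$, and let $C_t$ be the body bounded by $\{\psi=t\}$. Put $\delta=(b-c)/m$ for large $m$. For $q\in\partial C_t$, define the cut
$$P_q(x)=x+\ell_q(x)_+V(q),\qquad \ell_q(x)=\nabla\psi(q)\cdot(x-q).$$
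By strict convexity, the caps $C_{t+2\delta}\cap\{\ell_q\ge0\}$ have diameter $o(1)$ as $\delta\to0$, uniformly in $q$ and $t$. Suppose that $x\in C_{t+2\delta}$ and $s=\ell_q(x)>0$. The segment from $x$ to $P_q(x)$ stays outside $\operatorname{int}C_t$, and on it $V(q)=V+o(1)$. Since $\Pi$ is smooth on the shell and constant along $V$,
$$t\le\psi(P_qx)\le\psi(x)-s/2,\qquad |\Pi(P_qx)-\Pi(x)|=o(1)\,s. \tag{3}$$

Finitely many half-spaces $\{\ell_q>0\}$ cover $\{t+\delta\le\psi\le t+2\delta\}$. The composition of their cuts moves each point of this compact set at least once, so it lowers $\psi$ there by a uniform amount. Some iterate therefore maps $C_{t+2\delta}$ into $C_{t+\delta}$.

Apply these iterates for $t=b-2\delta,\dots,c$. The resulting network $N$ fixes $C_c$ and maps the shell into $\{c\le\psi\le c+\delta\}$. By (3), the values $s$ met by one point sum to at most $2(b-c)$. Hence $\Pi N=\Pi+o(1)$. Also $N=\Pi N+O(\delta)$. □

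### A.2 Triangulations and moves

Extend the motion of the vents to an isotopy $\Psi_h$ of $S$, and reparametrize the cylinder by $(y,h)\mapsto(\Psi_h(y),h)$. Charts remain charts, and the vents become vertical segments $\{a\}\times[h_a,1]$.

Choose heights $1=t_0>\dots>t_J=0$ that include all $h_a$, and choose $\beta>0$ smaller than all their gaps. Take them so that $\Psi_h\Psi_{t_j}^{-1}$ moves points by at most $\mu/2$ whenever $t_j\le h\le\min\{1,t_{j-1}+\beta\}$.

In the original coordinates, the points of the forest at height $t_j$ are $\mu$-dense. Each facet of their convex hull therefore cuts off a cap of radius at most $\mu$. Triangulate the facets without new vertices, project radially to $S$, and pull back by $\Psi_{t_j}$. This gives a triangulation $\Delta_j$ whose vertices are exactly the points $a$ with $h_a\le t_j$. For $h$ in the range above, $\Psi_h$ maps its simplices to sets of diameter at most $3\mu$.

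For each $j$ and each vertex $a$ of $\Delta_j$, make the following choices. Geodesics and caps refer to the metric pulled back by $\Psi_{t_j}$. The objects $\chi_a$, $w_a$, and $E_a$ are smooth and supported in the open star of $a$.

- The functions $\chi_a$ form a partition of unity.
- The function $w_a:S\to[0,1]$ has support that is star-shaped about $a$. It satisfies $w_a\ge2\omega$ on $\operatorname{supp}\chi_a$, for a fixed $\omega>0$.
- The vector field $E_a$ points along the geodesics leaving $a$, and does not vanish on $\operatorname{supp}w_a\setminus\{a\}$. Moreover $E_aw_a<0$ on $\{w_a>0\}\setminus\{a\}$.
- The set $O_j(a)$ is a small open cap about $a$ that misses $\operatorname{supp}E_{a'}$ for all other vertices $a'$ of $\Delta_j$. We require that $X$ miss $O_j(a)\times[t_j,1]$, and that $O_j(a)\subset O_{j-1}(a)$ if $j\ge2$.

The forward flow of $E_a$ preserves each simplex of $\Delta_j$ and the complement of each $O_j(a')$.

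The construction changes a *current set*, initially $X$. It also maintains numbers $\alpha_j\in[t_j,t_j+\beta)$, initially equal to $t_j$, with $\alpha_0=1$ and $\alpha_J=0$ throughout. A *$j$-move* may first raise $\alpha_{j-1}$, if $j\ge2$. It then applies a continuous map to the current set that moves only points with heights in $(\alpha_j,\alpha_{j-1}]$. These points move forward along one field $E_a$ of $\Delta_j$, at fixed height. Every move preserves the condition that
$$\text{the current set misses }O_j(a)\times(\alpha_j,1]\text{ for all }j\text{ and all vertices }a\text{ of }\Delta_j. \tag{4}$$

The $\alpha_j$ only increase. A given point is therefore affected first by $(j-1)$-moves and afterwards only by $j$-moves, for one value of $j$. It travels within one simplex of $\Delta_{j-1}$ and then within one simplex of $\Delta_j$. Thus every composition of moves has property 1, and (4) gives property 2.

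Say that we can *pass* from one chart to another if, for every current set satisfying (4), some composition of moves has property 3 for these charts. Proposition 6 is the case $j=J$ of the following claim.

**Claim.** *If two charts agree near $S\times[0,\alpha_j]$, we can pass from one to the other by moves of index at most $j$.*

### A.3 Proof of the claim

We use induction on $j$. Let $\Gamma$ and $\Gamma'$ agree on $S\times[0,u]$, and fix $\alpha_j<u'<u\le1$. Extend both charts slightly above height $1$. Choose $0<\varepsilon<u'-\alpha_j$ small, and then $0<\xi\le\min\{\varepsilon\omega,u-u'\}$ much smaller. The requirements are listed below, and we impose them for both charts.

*Step 1: reduction to a thin outer layer.* For a smooth $g:[0,1]\to[0,1]$ with positive derivative that is the identity on $[0,u']$, write $\Gamma^g(y,h)=\Gamma(y,g(h))$. Call $g$ and $\tilde g$ *adjacent* if, for some $s\in[u',1]$, both are at most $s$, and they agree wherever either is at most $s-\xi$. In that case $|g-\tilde g|\le\xi$.

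If $g(1)>u'+\xi$, then $g$ is adjacent to a function with top value $g(1)-\xi/2$. So a finite chain joins the identity to some $g$ with $g(1)\le u$, and then $\Gamma^g=\Gamma'^g$. Adjacency is symmetric. It therefore suffices to pass from $\Gamma^g$ to $\Gamma^{\tilde g}$ for adjacent $g$ and $\tilde g$.

List the vertices of $\Delta_j$ as $a_1,\dots,a_m$, put $\sigma_i=\chi_{a_1}+\dots+\chi_{a_i}$, and define
$$\Gamma_i(y,h)=\Gamma\big(y,\ g(h)+\sigma_i(y)(\tilde g(h)-g(h))\big).$$
These are charts when $\xi$ is small, with $\Gamma_0=\Gamma^g$ and $\Gamma_m=\Gamma^{\tilde g}$. It remains to pass from $\Gamma_{i-1}$ to $\Gamma_i$. Write $a=a_i$.

*Step 2: clearing one dent.* Let $(y,z)$ be the coordinates given by $\Gamma$, and put
$$\psi=z+\varepsilon w_a(y),\qquad c=s+\varepsilon\omega .$$
For small $\varepsilon$, the level sets of $\psi$ between $c$ and $s+\varepsilon$ are ovaloids. Let $V$ be the image of $E_a$ under $\Gamma_{i-1}$. For small $\xi$,
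$$V\psi=(\tilde g-g)\,E_a\sigma_{i-1}+\varepsilon E_aw_a<0\qquad\text{over }\{w_a\ge\omega\}\setminus O_j(a). \tag{5}$$
These bounds on $\varepsilon$ and $\xi$ do not depend on $s$, $g$, or $\tilde g$. Away from the compact set in (5), use a partition of unity to replace $V$ by a field with $V\psi<0$.

Let $Y\subset S\times[0,1]$ be any compact set that misses $O_j(a)\times(\alpha_j,1]$. Every point of $\Gamma_{i-1}(Y)$ has $z\le s$. If such a point has $\psi\ge c$, then $w_a\ge\omega$ and $z\ge s-\varepsilon>\alpha_j$. Its height then exceeds $\alpha_j$, so $y\notin O_j(a)$. Hence (5) holds along its trajectory until it reaches $\psi=c$.

By Lemma 14, the map $\Gamma_{i-1}P\Gamma_{i-1}^{-1}$, extended by the identity on the core, is attainable. Here $P$ is a continuous map on $Y$ that moves points forward along $E_a$ at fixed height. It moves only points over $\operatorname{supp}w_a$ with height above $\alpha_j$.

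Afterwards $\psi\le c$ on the image. Over $\operatorname{supp}\chi_a$ this gives $z\le s-\varepsilon\omega\le s-\xi$, and there $g=\tilde g$. Therefore
$$\Gamma_{i-1}=\Gamma_i\quad\text{on }P(Y). \tag{6}$$
If $j=1$, take $Y$ to be the current set. Then $P$ is a $1$-move, and (6) completes the passage.

*Step 3: protecting greater heights.* Let $j\ge2$, and choose $\alpha_{j-1}<\alpha'<\alpha''<t_{j-1}+\beta$. Let $\Phi_t$ be the flow of $E_a$, and take $T\geq 0$ with $\Phi_T(O_j(a))\supset\operatorname{supp}w_a$. Choose a smooth $\tau\ge0$ that vanishes near $[0,\alpha_{j-1}]$ and equals $T$ on $[\alpha',1]$. Choose a smooth $\tilde\tau\ge0$ that equals $\tau$ near $[0,\alpha']$ and vanishes on $[\alpha'',1]$. Put
$$L(y,h)=(\Phi_{\tau(h)}y,h),\qquad \tilde L(y,h)=(\Phi_{\tilde\tau(h)}y,h).$$
We make four passages.

1. By induction, pass from $\Gamma_{i-1}$ to $\Gamma_{i-1}L$. Call the new current set $X'$.
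2. Apply Step 2 to $Y=L(X')$. By (4) and the choice of $T$, this set has no points over $\operatorname{supp}w_a$ at heights $\alpha'$ or more. So $L^{-1}PL$ is a $j$-move that raises $\alpha_{j-1}$ to $\alpha'$. By (6), we have passed to $\Gamma_iL$.
3. The charts $\Gamma_iL$ and $\Gamma_i\tilde L$ agree near $S\times[0,\alpha']$. By induction, pass to $\Gamma_i\tilde L$.
4. Raise $\alpha_{j-1}$ to $\alpha''$ and apply $\tilde L$ to the current set. This $j$-move passes from $\Gamma_i\tilde L$ to $\Gamma_i$, since the corresponding map in $\mathbb R^r$ is the identity.

This proves the claim and Proposition 6. □

## B PROOF OF THEOREM 4: FLEXIBLE SETS DRAIN

Let $K$ be flexible. By Theorem 3, $\dim K\le r-2$. Put
$$D(x)=(x_1+x_1^3,\dots,x_r+x_r^3).$$
Choose maps $N_j=A_j\circ P_n\circ\dots\circ P_1$ that converge to $D$ on $K$. Here $A_j$ is affine, and $n$ and the cuts $P_l(x)=x-\ell_l(x)_+v_l$ depend on $j$. Let
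$$C_j=\{x\in B:\ell_l(x)\le0\text{ for all }l\}.$$
After passing to a subsequence, $C_j$ converges to a compact convex set $C$, or all $C_j$ are empty and we put $C=\emptyset$. If $C$ has interior, fix $o\in\operatorname{int}C\setminus K$. Otherwise let $o=0$.

*Step 1: $K\cap\operatorname{int}C$ is finite.* On this set, $D$ is the pointwise limit of the $A_j$, so each $x_i^3$ agrees there with an affine function. Every polynomial then agrees there with one of degree at most two in each variable. Hence the set has at most $3^r$ points. If $C$ has interior, the radial projection of $K\cap\partial C$ from $o$ is also nowhere dense. In that case a dense set of rays from $o$ misses $K\cap C$.

*Step 2: a potential adapted to $N_j$.* For $x\in B\setminus C_j$, let $l$ be the least index with $\ell_l(x)\ge0$. Move in direction $v_l$ until this least index drops, and repeat. The path reaches $\partial B$ after at most $n$ segments. On each segment the earlier cuts act as the identity and $P_l$ is constant, so $N_j$ is constant along the path.

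Choose weights $1\ll\lambda_n\ll\dots\ll\lambda_1$. Then the function
$$|x-o|^2+\sum_l\lambda_l\,\ell_l(x)_+$$
increases along all these paths, because on each segment the term with index $l$ dominates. Mollify the sum at a scale below $1/j$, with a very small uniform error $\xi$. This gives a potential $\varphi_j$ with Hessian at least $2I$, which drops by at most $2\xi$ along each path.

Perturb such a path so that it avoids the minimum point of $\varphi_j$, except possibly at its start. Push it radially away from that point until $\varphi_j$ equals its running maximum. By strong convexity the displacement is at most $\sqrt{3\xi}$, and $\varphi_j$ is nondecreasing on the new path.

If $N_j(x)$ is $1/j$-far from $N_j(K)$, the original path is $1/(j\operatorname{Lip}N_j)$-far from $K$. For small $\xi$, the new path then misses $K$ and ends outside $\operatorname{conv}K$, so $x$ escapes. Put $g_j=D^{-1}\circ N_j$. As $j\to\infty$, we have uniformly
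$$g_j\to\mathrm{id}\text{ on }K,\qquad \operatorname{dist}(g_j(x),K)\to0\ \text{ for trapped }x\notin C_j. \tag{7}$$

We take the weights so large that $\varphi_j>\max_{C_j}\varphi_j$ at all points of $B$ that are $1/j$-far from $C_j$. We also arrange (1).

Suppose now that $K$ does not drain. Along a subsequence there are points $x_j\to x\notin K$ that are trapped for $\varphi_j$. Every point reached from $x_j$ by a nondecreasing path that misses $K$ is also trapped, and so lies in $\operatorname{conv}K$.

*Step 3: we may assume $x\notin C$.* There are three cases.

- If $C$ lies in a hyperplane, move $x_j$ a short fixed distance along the normal line, in a direction in which $\varphi_j$ does not decrease.
- If $C$ has interior and $x\in\partial C$, move a short fixed distance away from $o$, which is the minimum point of $\varphi_j$ for large $j$.
- If $x\in\operatorname{int}C$, then $\varphi_j=|\cdot-o|^2$ on a fixed neighborhood of $x$ for large $j$. Move along a sphere about $o$ to a fixed nearby ray from Step 1, and follow that ray to a point just outside $C$.

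After passing to a subsequence, we may thus assume $x\notin K\cup C$. Then $\varphi_j(x_j)>\max_{C_j}\varphi_j$ for large $j$.

*Step 4: a level with a trapped point and an escaping point.* Choose $b>0$ so that the ball of radius $3b$ about $x$ misses $K$. Let $M_j$ be the maximum of $\varphi_j$ on the closed ball of radius $b$ about $x_j$. We may assume that $x_j$ is not the minimum point. Follow unit-speed gradient ascent from $x_j$ for time $b$, reaching a trapped point $p_j$.

Convexity gives $|\nabla\varphi_j|\ge(M_j-\varphi_j)/(2b)$ along the way. Hence
$$\varphi_j(p_j)\ge\tfrac23\varphi_j(x_j)+\tfrac13M_j .$$
By convexity again, $\{\varphi_j\le\varphi_j(p_j)\}$ contains the ball of radius $b/3$ about $x_j$. For large $j$ it contains the ball of radius $b/4$ about $x$.

By (D1), there is a path $\sigma$ from $x$ to infinity at distance at least $2\delta$ from $K$, for some $0<\delta\le b/2$. It meets every level of $\varphi_j$ above $\varphi_j(p_j)$. Take a trapped point of $\sigma\cup\{p_j\}$ whose value is at least $\varphi_j(p_j)$ and within $\delta^2/2$ of the supremum over such points. Move it a distance $\delta$ directly away from $x$. This raises $\varphi_j$ by at least $\delta^2$.

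We obtain a trapped point $q_j$ whose level surface $\Sigma_j$ meets $\sigma$ at an escaping point $q_j'$. Both points are $\delta$-far from $K$. By (1), $\Sigma_j\subset2B$, so (L) applies about $x$ with a constant independent of $j$.

*Step 5: an intersection number.* Let $U_j$ be the component of $\Sigma_j\setminus K$ that contains $q_j$. All its points are trapped and lie outside $C_j$. Its boundary in $\Sigma_j$ lies in $K$, and it does not contain $q_j'$.

Pass to a subsequence so that the directions of $q_j$ and $q_j'$ from $x$ converge. By (L), there are two fixed open cones with apex $x$ such that, for large $j$, the first meets $\Sigma_j$ only inside $U_j$ and the second misses $U_j$. Lemma 2 gives a fixed loop that misses $K$, leaves $x$ through the first cone, travels outside $2B$, and returns through the second cone. Its intersection number with $U_j$ is $1$ modulo $2$.

By (7), for large $j$ the straight homotopy from the inclusion of $U_j$ to $g_j$ keeps a neighborhood of $\partial U_j$ away from the loop. The intersection number is therefore unchanged by this homotopy. But (7) also shows that $g_j(U_j)$ misses the loop. This contradiction proves that $K$ drains. □
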